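\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb,amsmath}
\usepackage[width=150mm,height=220mm,centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\rmd{\mathrm d}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}

\begin{document}

\title{A Short Proof of Two-Window STFT Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Chen, Lu, Sun and Zhao: for
$1\le p<\infty$, lattice samples of the STFT magnitudes for two suitable
compactly supported windows determine a nonseparable $L^p$ signal up to a
global phase. The proof rests on one observation. If two signals have the same
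measurements, then their relative $L^1$ distance is the same on all overlaps of
consecutive windows. The only tools are the uniqueness of Fourier coefficients
and the identity theorem. For $p=\infty$ the original statement has exceptions,
and we determine all of them.
\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for a signal $f$ when only the moduli of some linear
measurements of it are known, as happens in optics and diffraction imaging.
Such data do not change when $f$ is multiplied by an element of
$\T=\{z\in\mathbb C:|z|=1\}$, so the aim is to find $f$ up to this global phase.
Our measurements are samples of the short-time Fourier transform (STFT)
\[
\mathcal V_\phi f(t,\omega)
=\int_\R f(x)\overline{\phi(x-t)}e^{-2\pi ix\omega}\,\rmd x .
\]

On a lattice, one window $\phi$ cannot determine all signals in $L^2(\R)$. This
is due to Alaifari and Wellershoff \cite{AW} for the Gaussian and to Grohs and
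Liehr \cite{GL} in general. Four windows can, by a result of Grohs, Liehr and
Rathmair \cite{GLR}; see \cite{SZ} for the density required. Chen, Lu, Sun and
Zhao \cite{CLSZ} found that two compactly supported windows are enough for
signals without long gaps.

\begin{definition}
A function is $L$-separable if it is zero almost everywhere on some interval of
length $L$, and $L$-nonseparable otherwise.
\end{definition}

Throughout, $B>0$, $1\le p\le\infty$, $p'$ is the conjugate exponent, and
$\phi\in L^{p'}(\R)$ satisfies
\[
\operatorname{supp}\phi\subset[-B,B],\qquad
\overline{\phi(-x)}=\phi(x),\qquad
\phi\ne0\ \text{ a.e. on }[-B,B].
\]
The second window is $\psi(x)=\phi(x)(e^{2\pi ibx}-1)$, with $0<b\le1/(2B)$.
We prove their main result \cite[Theorem 1.2]{CLSZ} in the following form.

\begin{theorem}\label{thm:main}
Let $0<a\le B$ and let $f\in L^p(\R)$ be $(2B-a)$-nonseparable. If $p=\infty$,
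assume also that $|f|$ does not have period $2a$. Then the measurements
\begin{equation}\label{eq:data}
|\mathcal V_\phi f(ma,n/(4B))|,\quad |\mathcal V_\psi f(ma,n/(4B))|,
\qquad m,n\in\Z,
\end{equation}
determine $f$ up to a global phase among all functions in $L^p_{loc}(\R)$.

Neither the condition $a\le B$ nor nonseparability can be dropped.
\end{theorem}

The statement in \cite{CLSZ} has no additional hypothesis for $p=\infty$. In
that form it is false (Example~\ref{ex:infty}), and its authors later restated
it for $p<\infty$ only \cite[Proposition 2.5]{CLSZ2}. Theorem~\ref{thm:loc}
identifies the exceptional signals exactly, so we obtain the original statement
in every case in which it is true.

The only earlier proof we know of is the one in \cite{CLSZ}. It has a local and
a global step. The local step shows that on each window the data determine $f$
up to a phase and a conjugate reflection. It invokes a theorem of McDonald
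\cite{McD}, which rests on Hadamard factorization (see
\cite[Section 2.1]{LLW}). The global step, like the extrapolation method of
Nawab, Quatieri and Lim \cite{NQL}, is an induction that enlarges the interval
on which two signals $f,g$ agree. At each stage it either matches two phases or
carries the identity through a reflection.

We replace this induction by an invariant: the ratio
\[
\int_J|f-g|\Big/\int_J(|f|+|g|)
\]
has the same value on every overlap $J$ of two consecutive windows, whatever the
local phases and reflections are. So it vanishes on all overlaps once it
vanishes on one, and no phases have to be matched. To our knowledge this
argument is new.

We also prove the local step directly, without McDonald's theorem. The ideas in
that proof are known. It is a uniqueness version of the square-root algorithm in
\cite[Section 3.1.1]{CLSZ2}, with the interpolation and the square root removed,
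and the device of shifting a grid off the zeros already appears in
\cite[Lemma 2]{LLW}. From \cite{CLSZ} we keep the observation that a reflection
on every window makes $|f|$ periodic. Our examples are simple variants of those
given there.

Section~2 contains the local step. In Section~3 we first prove
Theorem~\ref{thm:main}, and then turn to bounded and locally integrable signals.

\section{Preliminaries}

\subsection{Notation}
Identities between measurable functions are meant almost everywhere. We write
$g\sim f$ if $g=\lambda f$ for some $\lambda\in\T$. We put
$\hat u(\omega)=\int u(x)e^{-2\pi ix\omega}\,\rmd x$ and
$u^*(x)=\overline{u(-x)}$, so that the Fourier transform of $u^*$ is
$\overline{\hat u}$. The part of $f$ seen by the window at time $t$ is
\[
f_t(x)=f(t+x)\,1_{[-B,B]}(x),
\]
and $f_t^*$ means $(f_t)^*$. The \emph{measurements of $f$ at $t$} are the
values of $|\mathcal V_\phi f(t,\cdot)|$ and $|\mathcal V_\psi f(t,\cdot)|$ on
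$\frac1{4B}\Z$.

\subsection{Fourier transforms of compactly supported functions}
If $w\in L^1[-A,A]$, then $\hat w$ is real analytic on $\R$. By the identity
theorem, a real analytic function on $\R$ with uncountably many zeros vanishes
identically. We need one more standard fact.

\begin{proposition}\label{prop:F}
Let $w\in L^1[-A,A]$ and $0<c\le1/(2A)$. If $\hat w$ vanishes on a coset
$\omega_0+c\Z$, then $w=0$.
\end{proposition}

Indeed, the numbers $c\,\hat w(\omega_0+cn)$ are the Fourier coefficients of
$w(x)e^{-2\pi i\omega_0x}$ on $[-\frac1{2c},\frac1{2c}]\supset[-A,A]$, and an
integrable function whose Fourier coefficients all vanish is zero
\cite[Corollary 1.11]{Duo}.

\subsection{Phase retrieval on one window}
The next statement corresponds to \cite[Lemma 3.2]{CLSZ}.

\begin{lemma}\label{lem:local}
Two functions $f,g\in L^p_{loc}(\R)$ have the same measurements at $t$ if and
only if $g_t\sim f_t$ or $g_t\sim f_t^*$.
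\end{lemma}

\begin{proof}
By H\"older's inequality, $u=f_t\bar\phi$ and $v=g_t\bar\phi$ lie in
$L^1[-B,B]$. Let $F=\hat u$ and $G=\hat v$. The Fourier transform of
$f_t\bar\psi$ is $\Delta F:=F(\cdot+b)-F$, so
\[
|\mathcal V_\phi f(t,\cdot)|=|F|,\qquad |\mathcal V_\psi f(t,\cdot)|=|\Delta F|,
\]
and likewise for $g$. Since $\phi^*=\phi$, replacing $f_t$ by $f_t^*$ replaces
$F$ by $\overline F$, which changes neither modulus. This gives the ``if'' part.

Conversely, let the measurements agree. Then $|F|^2-|G|^2$, which is the Fourier
transform of $u*u^*-v*v^*\in L^1[-2B,2B]$, vanishes on $\frac1{4B}\Z$. By
Proposition~\ref{prop:F}, $|F|=|G|$ on $\R$. The same argument with $\psi$ gives
$|\Delta F|=|\Delta G|$ on $\R$. If $F\equiv0$, then $f_t=g_t=0$. Otherwise $F$
has at most countably many zeros, and for every other $\omega$ the numbers
\[
\frac{F(\omega+b)}{F(\omega)}\qquad\text{and}\qquad\frac{G(\omega+b)}{G(\omega)}
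\]
have the same distance from $0$ and the same distance from $1$. Hence they are
equal or conjugate. Replacing $f_t$ by $f_t^*$ if necessary, we may assume that
they are equal for uncountably many $\omega$. By the identity theorem,
\[
F(\omega+b)G(\omega)=G(\omega+b)F(\omega),\qquad \omega\in\R .
\]
Among the uncountably many cosets of $b\Z$, choose one containing no zero of
$F$. On it, the last identity says that $G/F$ is a constant $\lambda\in\T$.
Proposition~\ref{prop:F} gives $v-\lambda u=0$, and division by $\bar\phi$ gives
$g_t=\lambda f_t$.
\end{proof}

\section{Phase retrieval from discrete samples}

\subsection{Signals in $L^p$}
Let $0<a\le B$. The windows $[t-B,t+B]$ at $t=ma$ and $t=(m+1)a$ overlap in
\[
J_m=[(m+1)a-B,\ ma+B].
\]
These intervals have length $2B-a\ge a$, so they cover $\R$. Both $J_{m-1}$ and
$J_m$ lie in the window at $ma$, and they are mirror images about its center.

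\begin{lemma}\label{lem:ratio}
Let $f,g\in L^p_{loc}(\R)$ have the same measurements \eqref{eq:data}, and let
$f$ be $(2B-a)$-nonseparable. If $g_{ka}\sim f_{ka}$ for one $k\in\Z$, then
$g\sim f$.
\end{lemma}

\begin{proof}
Multiply $g$ by a phase so that $g_{ka}=f_{ka}$, and put
\[
q_m=\int_{J_m}|f-g|\Big/\int_{J_m}(|f|+|g|).
\]
The denominator is positive by nonseparability. Apply Lemma~\ref{lem:local} at
$t=ma$. If $g_t=\lambda f_t$, then $q_{m-1}$ and $q_m$ both equal
$|1-\lambda|/2$. If $g_t=\lambda f_t^*$, then for $|x|\le B$ the two integrands
at $t+x$ are
\[
\big|f_t(x)-\lambda\overline{f_t(-x)}\big|\qquad\text{and}\qquad
|f_t(x)|+|f_t(-x)|.
\]
Both are even in $x$, because $|z-\lambda\bar w|=|w-\lambda\bar z|$, so again
$q_{m-1}=q_m$. Thus $q_m=q_k=0$ for all $m$, which means that $f=g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $g\not\sim f$ has the same measurements as $f$. By
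Lemmas~\ref{lem:local} and~\ref{lem:ratio}, for every $m$ we have
$g_{ma}=\lambda_mf_{ma}^*$ with $\lambda_m\in\T$. For $x\in J_{m-1}$, the point
$2ma-x\in J_m$ lies in the windows at $ma$ and at $(m+1)a$. Therefore
\begin{equation}\label{eq:per}
\lambda_m\overline{f(x)}=g(2ma-x)=\lambda_{m+1}\overline{f(x+2a)},
\qquad x\in J_{m-1}.
\end{equation}
So $|f|$ has period $2a$. This is impossible for a nonzero $f\in L^p(\R)$ with
$p<\infty$, and it is excluded by hypothesis for $p=\infty$. The last assertion
of the theorem is shown by the next two examples, in which the signals decay
exponentially and lie in every $L^p(\R)$.
\end{proof}

\begin{example}
For each $a>B$, some signal without zeros is not determined by \eqref{eq:data}.
\end{example}

Take $f(x)=e^{-|x|}+i\,1_{(B-a,\,a-B)}(x)$ and $g=f^*=\bar f$. Then $g_0=f_0^*$,
and $g_{ma}=f_{ma}$ for $m\ne0$, so the measurements agree by
Lemma~\ref{lem:local}. Since $g=f\ne0$ for large $|x|$ while $g\ne f$ near $0$,
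we have $g\not\sim f$.

\begin{example}
For each $0<a\le B$, some $(2B-a)$-separable signal is not determined by
\eqref{eq:data}.
\end{example}

Take $f(x)=e^{-|x|}1_{\R\setminus J_0}(x)$ and
$g(x)=\operatorname{sgn}(x)f(x)$, so that $g\not\sim f$. The measurements agree
because $g_{ma}=f_{ma}$ for $m\ge1$ and $g_{ma}=-f_{ma}$ for $m\le0$.

\subsection{Bounded and locally integrable signals}
Theorem~\ref{thm:main} is now proved, and this subsection is a supplement to it.
We begin with a variant of \cite[Remark 4.9]{CLSZ}.

\begin{example}\label{ex:infty}
For $p=\infty$, nonseparability alone does not imply uniqueness.
\end{example}

The functions $f(x)=2+\sin(\pi x/a)$ and $g(x)=2-\sin(\pi x/a)$ are bounded and
have no zeros. They satisfy $g_{ma}=f_{ma}^*$ for all $m$, but $g\not\sim f$.

Part (i) of the next theorem describes all such exceptions. Part (ii) is the
uniqueness assertion of \cite[Theorem 4.6]{CLSZ}.

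\begin{theorem}\label{thm:loc}
Let $0<a\le B$ and let $f\in L^p_{loc}(\R)$ be $(2B-a)$-nonseparable.
\begin{enumerate}
\item[(i)] Some $g\not\sim f$ in $L^p_{loc}(\R)$ has the same measurements
\eqref{eq:data} as $f$ if and only if $f_0^*\not\sim f_0$ and there are
$\mu_m\in\T$ such that
\begin{equation}\label{eq:mu}
f(x+2a)=\mu_mf(x),\qquad x\in J_{m-1},\ m\in\Z .
\end{equation}
If $f$ is bounded, so is every such $g$.
\item[(ii)] If $t_0/a$ is irrational, then \eqref{eq:data} and the measurements
at $t_0$ together determine $f$ up to a global phase in $L^p_{loc}(\R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given such a $g$, Lemmas~\ref{lem:local} and~\ref{lem:ratio} show that
$g_{ma}=\lambda_mf_{ma}^*\not\sim f_{ma}$ for all $m$. Hence
$f_0^*\not\sim f_0$, and $g$ is bounded if $f$ is. Moreover, \eqref{eq:per}
gives \eqref{eq:mu} with $\mu_m=\lambda_{m+1}/\lambda_m$.

Conversely, choose $\lambda_m\in\T$ with $\lambda_{m+1}=\mu_m\lambda_m$, and
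define $g(x)=\lambda_m\overline{f(2ma-x)}$ on the window at $ma$. By
\eqref{eq:mu}, the definitions on consecutive windows agree on their overlap.
The windows containing a given point are consecutive, so $g$ is well defined. It
has the same measurements as $f$ by Lemma~\ref{lem:local}, and
$g_0\sim f_0^*\not\sim f_0$.

(ii) Suppose that $g\not\sim f$ has the same data. The relation
$g_{ma}=\lambda_mf_{ma}^*$ is symmetric in $f$ and $g$, so $g$ satisfies
\eqref{eq:mu} with the same $\mu_m$ as $f$. Thus $|f|$, $|g|$, $f\bar g$ and all
the functions $|g-\lambda f|$ have period $2a\le2B$. In particular,
$g_{t_0}=\lambda f_{t_0}$ would force $g=\lambda f$. Hence
$g_{t_0}\sim f_{t_0}^*$. For $t=0$ and $t=t_0$, the identities
\[
|f(t+x)|=|g(t-x)|,\qquad (f\bar g)(t+x)=(f\bar g)(t-x)
\]
therefore hold for $|x|\le B$, and by periodicity on $\R$. It follows that $|f|$
and $f\bar g$ also have period $2t_0$. A measurable function $h$ with two
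incommensurable periods is constant, since the Fourier coefficients of
$h/(1+|h|)$ with nonzero index vanish. So $|f|=|g|$ and $f\bar g$ are constants,
which gives $g\sim f$, a contradiction.
\end{proof}

\begin{remark}
The frequencies $n/(4B)$ were used only to know that a function
$w\in L^1[-2B,2B]$ is zero if $\hat w$ vanishes at all of them. Our proofs thus
apply unchanged to any frequency set with this property, including the one-sided
sequences used in \cite{CLSZ,CLSZ2}.
\end{remark}

\end{document}
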